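# Multi-step ahead bootstrap prediction for non-parametric autoregressions: pertinence at all horizons simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bootstrap prediction interval is pertinent when the bootstrap reproduces the error caused by estimating the model. For a non-parametric autoregression, Politis and Wu (2023) established this property at a fixed horizon, with the iterated regression estimate standing in for the predictor. We prove it for the predictor itself, uniformly over all horizons. For a forward bootstrap built on a two-scale local constant fit, the error of the $k$-step predictive mean or quantile has two asymptotically independent Gaussian parts. One is of order at most $\rho^kT^{-2/5}$, with $\rho<1$, and the other is of order $T^{-1/2}$. The bootstrap reproduces their sum whichever part dominates. No contraction or non-degeneracy condition is needed. As a consequence, we obtain intervals that contain the oracle intervals at every horizon with a prescribed asymptotic probability.

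## 1 Introduction

Non-linear autoregressions are used when the level and volatility of a series react to its past in ways that a linear model cannot express. They are hard to forecast, because beyond the first step the optimal predictor depends on the whole innovation distribution. We study this problem for the model

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\epsilon_t. \tag{1}$$

The $\epsilon_t$ are i.i.d. with distribution $F_\epsilon$, mean 0 and variance 1, and $\epsilon_t$ is independent of $\{X_s,\ s<t\}$. All of $m$, $\sigma$ and $F_\epsilon$ are unknown. We observe $X_0,\dots,X_T$ and wish to predict $X_{T+k}$.

Bootstrap prediction intervals were first developed for linear models; see Thombs and Schucany (1990) and Pascual et al. (2004). Pan and Politis (2016) formulated the forward bootstrap and the pertinent prediction interval (PPI), which accounts for the estimation variability ignored by the quantile prediction interval (QPI). Their non-parametric results concern one step and build on Franke et al. (2002). For parametric non-linear models, see Müller et al. (2006) and Wu and Politis (2024).

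The closest work is Politis and Wu (2023), who treat model (1) with kernel estimators under a contraction condition. For each fixed $k$, their Theorems 3.1 and 3.2 give consistency, without rates, for the predictive distribution and the predictive root. Their Theorem 3.3 states that an under-smoothed bootstrap reproduces the law of the error in $\widehat m(\widehat m(\cdots\widehat m(X_T)))$.

Wu (2026) extends this approach to neural networks, again for each fixed horizon, and obtains pertinence under conditions on the limit law of the roots. Fixed-horizon kernel asymptotics are given by Chen et al. (2004) for multistage predictors and by Gouriéroux and Lee (2023) for impulse responses. Vianna (2026) uses a recursive residual bootstrap for root-$T$ inference on non-linear impulse responses. The conformal method of He and Yang (2026) allows growing horizons; its theory bounds the calibration and coverage errors. We know of no result that recovers the law of the forecast estimation error in (1) uniformly in the horizon.

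**Remark.** The iterated estimate is not the predictor that the forward bootstrap computes. The predictor evaluates $\widehat m$ at a single point only in the first step. Later steps average $\widehat m$ over future states, and averages can be estimated at rate $T^{-1/2}$. Since the chain forgets its first step geometrically fast, the term that dominates at a fixed horizon is overtaken after $O(\log T)$ steps. A theory for all horizons therefore needs an expansion with remainder $o_p(T^{-1/2})$, uniformly in $k$, in both the real and the bootstrap world.

We prove such an expansion and draw three conclusions.

* The predictive distribution is estimated at rate $\rho^kT^{-2/5}+T^{-1/2}$, simultaneously for all $k\ge1$ (Theorem 3.1).
* The bootstrap reproduces the law of the estimation error of the $L_2$ predictor, the $L_1$ predictor and the QPI endpoints, uniformly in $k$ (Theorem 3.3, the main result).
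* A simultaneous coverage guarantee can be attained over infinitely many horizons (Theorem 3.4).

For a stationary series, our conditions on the model are a subset of those of Politis and Wu (2023). Their contraction condition is dropped, and heteroscedasticity is allowed throughout. The results concern a modification of their algorithm, which we describe in Section 2. Section 3 states the theorems, Section 4 works out two examples, and Section 5 concludes. The proofs are in Appendix A.

## 2 Non-parametric forward bootstrap prediction

The first step and the later steps call for different amounts of smoothing. We use a fine bin width $b$ for the dynamics and a larger bandwidth $h$ at the forecast origin. Write $\vartheta=(m,\sigma)^\top$. The model is fitted to $X_0,\dots,X_n$, where $n=T-\lceil\log T\rceil$. This short gap makes the fit asymptotically independent of $X_T$.

### 2.1 Bootstrap algorithm for point prediction and QPI

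Partition the line into bins $I=[jb,(j+1)b)$, and let $N_I=\#\{1\le t\le n:X_{t-1}\in I\}$. Call $I$ *dense* if $N_I\ge nb^3$, and let $\widehat{\mathcal D}$ be the union of the dense bins. For $z$ in a dense bin $I$, set

$$\widehat m(z)=\frac1{N_I}\sum_{t:X_{t-1}\in I}X_t,\qquad \widehat\sigma^2(z)=\frac1{N_I}\sum_{t:X_{t-1}\in I}\{X_t-\widehat m(z)\}^2. \tag{2}$$

Off $\widehat{\mathcal D}$, set $\widehat\vartheta=(0,1)^\top$. At the forecast origin we smooth this fit with $K_h=K(\cdot/h)/h$:

$$\widetilde\vartheta=(\widetilde m,\widetilde\sigma)^\top=\int K_h(X_T-z)\widehat\vartheta(z)\,dz. \tag{3}$$

**Algorithm 1** (point prediction and QPI).

1. Compute (2) and (3). Let $\widehat\pi$ be the histogram density of $X_0,\dots,X_{n-1}$ on the bins.
2. For $t\le n$ with $X_{t-1}\in\widehat{\mathcal D}$, form the residual $\{X_t-\widehat m(X_{t-1})\}/\widehat\sigma(X_{t-1})$. Let $\widehat F_\epsilon$ be the law of a randomly chosen residual plus $bU$, where $U$ is an independent uniform variable on $[-1/2,1/2]$.
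3. Define a transition kernel $\widehat P$. From $z\in\widehat{\mathcal D}$, move to $\widehat m(z)+\widehat\sigma(z)\epsilon^*$ with $\epsilon^*\sim\widehat F_\epsilon$. From any other $z$, move to a draw from $\widehat\pi$.
4. Put $X^*_{T+1}=\widetilde m+\widetilde\sigma\epsilon^*$ and continue the path with $\widehat P$. Let $\widehat F_k$ be the distribution of $X^*_{T+k}$.
5. The mean and median of $\widehat F_k$ are the $L_2$ and $L_1$ predictors. Its $\alpha/2$ and $1-\alpha/2$ quantiles form the QPI.

If no bin is dense or $\widetilde\sigma\le0$, the output may be defined arbitrarily; these events have vanishing probability. We work with exact bootstrap distributions, that is, without Monte Carlo error.

Let $F_k$ be the conditional distribution of $X_{T+k}$ given $X_T$. Throughout, $q_k$ denotes either the mean of $F_k$ or its quantile at a fixed level in $(0,1)$, and $\widehat q_k$ is the same functional of $\widehat F_k$.

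### 2.2 Bootstrap algorithm for PPI

**Algorithm 2** (PPI).

1. Compute $\widehat q_k$ by Algorithm 1.
2. Draw $X_0^*$ from $\widehat\pi$, and generate $X_1^*,\dots,X_n^*$ recursively from $\widehat P$.
3. Apply Algorithm 1 to this series, keeping the observed origin $X_T$ and allowing only bins inside $\widehat{\mathcal D}$ to be dense. The residual distribution is re-estimated too. Call the resulting forecast $\widehat q_k^*$.
4. Draw $X^*_{T+k}$ from $\widehat F_k$ independently. The PPI is obtained by adding to $\widehat q_k$ the $\alpha/2$ and $1-\alpha/2$ quantiles of the root $X^*_{T+k}-\widehat q_k^*$.

We impose two conditions on the tuning parameters.

* **C1** $K$ is symmetric, Lipschitz and compactly supported, with $\int K=1$. It may take negative values.
* **C2** $b=n^{-\gamma}$ with $3/10<\gamma<1/3$, and $nb^4/h\to0$. In addition, either $nh^5\to0$, or $nh^5=O(1)$ and $\int u^2K(u)\,du=0$.

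**Remark 2.1** (Bandwidth choices). The first option in C2 is under-smoothing. The second allows $h\asymp T^{-1/5}$, for example with $b=n^{-5/16}$. It is a form of bias correction; compare Calonico et al. (2018). Using a smaller bandwidth for averaged quantities is also a classical idea (Goldstein and Messer, 1992).

## 3 Asymptotic properties

### 3.1 On point prediction and QPI

We assume that $\{X_t\}$ is stationary, with marginal density $\pi$, and that the following hold.

* **A1** $|m(z)|+\sigma(z)\mathbb E|\epsilon_1|\le c_1+c_2|z|$ for some $c_1<\infty$ and $0\le c_2<1$.
* **A2** $\sigma(z)\ge c_3>0$.
* **A3** The innovation density $f_\epsilon$ is positive and twice continuously differentiable, and $f_\epsilon,f_\epsilon',f_\epsilon''$ are bounded.
* **A4** $m$ and $\sigma$ have bounded continuous first and second derivatives.
* **A5** $\mathbb E|\sigma(X_0)\epsilon_1|^M<\infty$ for every $M$.

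The slopes of $m$ and $\sigma$ may be arbitrarily large. The chain is geometrically ergodic with some rate $\rho\in(0,1)$; see Lemma A.1. Put

$$a_{T,k}=\rho^k(Th)^{-1/2}+T^{-1/2}.$$

**Theorem 3.1.** *Under A1–A5 and C1–C2,*

$$\sup_{k\ge1}\ a_{T,k}^{-1}\Big\{\sup_{y\in\mathbb R}|\widehat F_k(y)-F_k(y)|+|\widehat q_k-q_k|\Big\}=O_p(1). \tag{4}$$

Thus, with $h\asymp T^{-1/5}$, the coverage of the QPI given the whole sample is $1-\alpha+O_p(\rho^kT^{-2/5}+T^{-1/2})$, simultaneously in $k$.

### 3.2 On PPI

Let $\mathbb P^*$ denote bootstrap probability given $X_0,\dots,X_T$. We first state that the PPI is valid at all horizons.

**Theorem 3.2.** *Under A1–A5 and C1–C2,*

$$\sup_{k\ge1}\sup_{y\in\mathbb R}\big|\mathbb P^*(X^*_{T+k}-\widehat q_k^*\le y)-\mathbb P(X_{T+k}-\widehat q_k\le y\mid X_0,\dots,X_T)\big|\xrightarrow{p}0. \tag{5}$$

Pertinence asks for more. The real and bootstrap roots decompose exactly as

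$$(X_{T+k}-q_k)-(\widehat q_k-q_k)\qquad\text{and}\qquad(X^*_{T+k}-\widehat q_k)-(\widehat q_k^*-\widehat q_k).$$

The second terms tend to zero, so (5) cannot tell whether their laws agree. The next theorem compares them on their own scale.

Let $c_k\in\mathbb R^2$ be the gradient of $q_k$ with respect to the location and scale of the first step, with later transitions held fixed. Define

$$\zeta(u)=\Big(u,\frac{u^2-1}2\Big)^\top,\qquad \Sigma=\frac{\sigma^2(X_T)\int K^2}{\pi(X_T)}\operatorname{Cov}\zeta(\epsilon_1),\qquad \tau_{T,k}^2=\frac{c_k^\top\Sigma c_k}{nh}+\frac{v_k}n. \tag{6}$$

Formulas for $c_k$ and $v_k$ are given in (A.17).

**Theorem 3.3** (Pertinence at all horizons). *Assume A1–A5 and C1–C2. There is a finite $C$, depending on $X_T$ but not on $T$ or $k$, such that $|c_k|\le C\rho^k$, $v_k\le C$ and, once $h\le1$, $\tau^2_{T,k}\ge1/(Cn)$. With $\Phi$ the standard normal distribution function,*

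$$\sup_{k\ge1}\sup_{y\in\mathbb R}\Big|\mathbb P\Big(\frac{\widehat q_k-q_k}{\tau_{T,k}}\le y\ \Big|\ X_T\Big)-\Phi(y)\Big|\xrightarrow{p}0, \tag{7}$$

*and*

$$\sup_{k\ge1}\sup_{y\in\mathbb R}\big|\mathbb P(\widehat q_k-q_k\le y\mid X_T)-\mathbb P^*(\widehat q_k^*-\widehat q_k\le y)\big|\xrightarrow{p}0. \tag{8}$$

No normalizing sequence appears in (8), so the user need not know which term of (6) dominates. Either term may vanish at a given horizon. The proof shows that they cannot vanish together.

### 3.3 On a simultaneous coverage guarantee

The coverage of an interval given the sample is random, and may fall below $1-\alpha$. For linear regression, Zhang and Politis (2023) control the probability of this event. We can do so for all horizons at once.

Let $q_k^-$ and $q_k^+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $F_k$. Let $s_k^\pm$ be the interquartile range of $\widehat q_k^{\pm*}$ under $\mathbb P^*$. Fix $\beta\in(0,1)$ and a non-random, non-empty set of horizons $\mathcal K_T$, possibly all of $\mathbb N$. Let $c^*$ be the $(1-\beta)$-quantile of

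$$S^*=\sup_{k\in\mathcal K_T}\max\Big\{\frac{\widehat q_k^+-\widehat q_k^{+*}}{s_k^+},\ \frac{\widehat q_k^{-*}-\widehat q_k^-}{s_k^-}\Big\},$$

and put $J_k=[\widehat q_k^--c^*s_k^-,\ \widehat q_k^++c^*s_k^+]$.

**Theorem 3.4.** *Under A1–A5 and C1–C2,*

$$\mathbb P\big(J_k\supset[q_k^-,q_k^+]\text{ for all }k\in\mathcal K_T\mid X_T\big)\xrightarrow{p}1-\beta,\qquad \sup_{k\ge1}\frac{|c^*|s_k^\pm}{a_{T,k}}=O_p(1). \tag{9}$$

Hence, with asymptotic probability at least $1-\beta$, every $J_k$ with $k\in\mathcal K_T$ has coverage at least $1-\alpha$ given the sample. Its length exceeds the oracle length by $O_p(a_{T,k})$.

## 4 Examples

**A Gaussian AR(1) series.** Let $m(z)=\lambda z$ with $0<|\lambda|<1$, let $\sigma\equiv1$, and let the innovations be standard normal. Write $p_j$ for the density of $F_j$. For the $L_2$ predictor, (A.17) gives

$$\tau^2_{T,k}=\frac{\lambda^{2(k-1)}\int K^2}{nh\,\pi(X_T)}+\frac1n\int\frac{\big(\sum_{j=1}^{k-1}\lambda^{k-1-j}p_j(z)\big)^2}{\pi(z)}\,dz.$$

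The last integral tends to $(1-\lambda)^{-2}$ as $k\to\infty$. The two terms have the same order when $\lambda^{2(k-1)}\approx h$. For $\lambda=1/2$, $T=1000$ and $h=T^{-1/5}$, this occurs at $k=2$. So the term discarded by fixed-horizon asymptotics can matter at very short horizons.

**Gaussian white noise.** Now let $\lambda=0$ and $k\ge2$. Then $c_k=0$, and the $L_1$ predictor has $v_k=1/\{4f_\epsilon(0)^2\}\approx1.57$. Its error is of order $T^{-1/2}$, so a limit theorem at scale $(Th)^{-1/2}$ does not describe it.

Suppose that Step 3 of Algorithm 2 kept the original $\widehat F_\epsilon$, as Algorithm 3 of Politis and Wu (2023) does. The second sum in (A.15) would then be absent in the bootstrap world, and the limiting bootstrap variance would be 1 instead of 1.57. Re-estimating the residual distribution is therefore needed for (8), already at $k=2$.

## 5 Conclusions

With a two-scale fit and re-estimated residuals, the forward bootstrap reproduces the estimation error of its own forecasts at every horizon. This gives pertinent intervals and a simultaneous coverage guarantee without a contraction condition. As in Politis and Wu (2023), the theorems concern first-order models with moments of all orders. Higher orders would need a different fit, since our argument requires both $b^2$ and the number of occupied bins divided by $n$ to be $o(n^{-1/2})$. We have not studied finite-sample performance.

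## Appendix A: Proofs

We first show that the fitted model and its bootstrap refit are both close to the truth in Hellinger distance (Lemma A.4). We then linearize the forecasts of any such model uniformly in the horizon (Lemma A.5). Finally, we show that the linear terms have the same non-degenerate Gaussian limit in the two worlds (Lemmas A.6 and A.7).

### A.1 Notation and preliminary lemmas

Write $F=F_\epsilon$, $f=f_\epsilon$ and $V(z)=1+|z|$. Let $P$ be the true transition kernel and $p$ its density. For a measure $\mu$, write $\mu\psi=\int\psi\,d\mu$, and let $\|\psi\|_\mu$ be the $L^2(\mu)$ norm. For $\theta=(a,s)$, put $g_\theta(y)=s^{-1}f((y-a)/s)$, and let $\dot g_\theta$ be its gradient in $\theta$.

The forecast origin is denoted by $x$. Let $\nu_j=P^j(x,\cdot)$. For $j\ge1$, let $p_j$ be its density and put $w_j=p_j/\pi$. Constants $C_x$ and $c_x$ may depend on $x$.

**Lemma A.1.**

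(a) *$X_0$ and $\epsilon_1$ have moments of all orders. For some $\rho\in(0,1)$, $|P^j\phi(z)-\pi\phi|\le C\rho^jV(z)$ whenever $|\phi|\le V$.*

(b) *$\sqrt f$ and $\sqrt\pi$ are Lipschitz, and $f,f'$ decay faster than any power. The densities $p_j$ and $\pi$ are uniformly bounded and uniformly Lipschitz. For fixed $x$, they are bounded away from zero on compact sets, uniformly in $j$.*

(c) *$\|w_j-1\|_{L^{9/4}(\pi)}\le C_x\rho_1^j$ for some $\rho_1<1$.*

*Proof.* (a) For the moments, use A2 and A5 and iterate $|X_t|\le c_1+c_2|X_{t-1}|+|\sigma(X_{t-1})\epsilon_t|$. Since $p$ is positive and continuous, the chain is irreducible and aperiodic, and compact sets are small. By A1, $PV\le c_2V+1+c_1$. These properties imply the stated geometric bound (Meyn and Tweedie, 1993, Theorem 16.0.1).

(b) By Taylor's formula, a non-negative function on the line satisfies $(\psi')^2\le2\|\psi''\|_\infty\psi$. This applies to $f$. It also applies to $p_j$ and $\pi$, which are mixtures of $g_{(a,s)}$ with $s\ge c_3$ and so have bounded derivatives up to order two. The Lipschitz property of $\sqrt f$ gives $f(u)^{3/2}\le C\,\mathbb P(|\epsilon_1|\ge|u|-C)$, and $|f'|\le C\sqrt f$. The lower bound follows from the positivity and continuity of $p$ and the tightness of $\{\nu_j\}$.

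(c) The map $x'\mapsto\sqrt{p(x',z)}$ is $C_xV(z)$-Lipschitz on $[x-1,x+1]$. Thus $p(x',z)\ge p(x,z)/4$ when $|x'-x|\le c_x\sqrt{p(x,z)}/V(z)$. Integrating against $\pi(dx')$ gives $\pi(z)\ge c_xp(x,z)^{3/2}/V(z)$. Therefore

$$\pi(w_1^{5/2})\le C_x\int p(x,z)^{1/4}V(z)^{3/2}\,dz<\infty.$$

Since $w_{j+1}(z)=\mathbb E\{w_j(X_0)\mid X_1=z\}$, the $L^{5/2}(\pi)$ norms do not increase with $j$. By (a), $\pi|w_j-1|\le C\rho^jV(x)$. Interpolation completes the proof. ∎

**Decoupling the origin.** By (a), the total variation distance between the law of $((X_0,\dots,X_n),X_T)$ and the product of its two marginals is $O(\rho^{T-n})$. This distance is also the expected distance between the conditional law of $(X_0,\dots,X_n)$ given $X_T$ and its unconditional law. It therefore suffices to prove all results when $x\sim\pi$ is independent of the series used for fitting. We assume this from now on.

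**Orders of magnitude.** Call a quantity *negligible* if it is $O(n^{-M})$ for every $M$. By (a) and a diagonal argument, there is a sequence $R=n^{o(1)}$, with $R\ge\log^2n$, such that every moment of $X_0$ and $\epsilon_1$ restricted to $\{|\cdot|>R\}$ is negligible. By the proof of (b), $V^M(f+|f'|)$ is then uniformly negligible outside $[-2R,2R]$.

We write $A\preceq B$, or $A=O_\prec(B)$, if for some constant $C$ the inequality $|A|\le R^CB$ holds with probability tending to one, simultaneously for all values of the free indices. In particular, $C_x\preceq1$. Put

$$\ell=\lceil\log^2n\rceil,\qquad L=2\ell^2,\qquad r=(nb)^{-3/4}.$$

By C2,

$$(nb)^{-1}+\sqrt{b/n}+n^{-2/3}=O(b^2),\qquad b^2\le r,\qquad nb^5\le1,\qquad h^2=O(b).$$

Moreover, $(nb^3)^{-1}$, $\sqrt n\,r$, $b/h$ and $\sqrt n/(nh)$ are eventually bounded by negative powers of $n$.

**Hellinger distance.** Let $H(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$. Its square is jointly convex and is at most $\|\mu-\nu\|_1$. It does not increase under Markov kernels. The triangle and Cauchy–Schwarz inequalities give

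$$\|\psi\|_\mu\le\|\psi\|_\nu+H(\mu,\nu)\sup_{\operatorname{supp}\mu}|\psi|,\qquad|\mu\psi-\nu\psi|\le H(\mu,\nu)(\|\psi\|_\mu+\|\psi\|_\nu). \tag{A.1}$$

If $|\theta|\preceq1$, $s\ge\min(c_3,1)$ and $|\theta'-\theta|\le s/2$, then

$$H(g_\theta,g_{\theta'})+\int V|\dot g_\theta-\dot g_{\theta'}|\preceq|\theta-\theta'|+n^{-1}. \tag{A.2}$$

On $|y-a|\le4Rs$, this follows from A3 and the Lipschitz property of $\sqrt f$. The remaining tails are negligible.

**Lemma A.2.** *Let $\psi\ge0$ be a random function independent of $x$, with $\|\psi\|_\pi\preceq1$. Then*

$$\sup_{j\ge1}\nu_j\psi\preceq\pi\psi+n^{-1},\qquad(|K_h|*\psi)(x)\preceq\pi\psi.$$

*Proof.* The mean of $\nu_j\psi$ over $x\sim\pi$ is $\pi\psi$, so Markov's inequality handles $\sum_{j\le\ell}\nu_j\psi$. For $j>\ell$, use $\nu_j\psi\le\pi\psi+\|w_j-1\|_\pi\|\psi\|_\pi$. Since $\pi$ is bounded, and bounded below on compact sets, $\int_{|x|\le M}(|K_h|*\psi)\,d\pi\le C_M\pi\psi$. Apply Markov's inequality, let $n\to\infty$, and then let $M\to\infty$. ∎

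**Lemma A.3.** *Let $(Y_t)$ be a Markov chain observed for at most $n$ transitions. Let $\mathcal G$ be a class of functions $\psi(z,z')$ with values in $[-1,1]$. Suppose it is covered by $e^D$ brackets, $D\ge\log n$, whose widths have conditional mean at most $1/n$ given any $z$. Put $\psi_t=\psi(Y_{t-1},Y_t)$. With probability at least $1-1/n$, for all $\psi\in\mathcal G$,*

$$\Big|\sum_t(\psi_t-\mathbb E_{t-1}\psi_t)\Big|\le C\Big(D\sum_t\mathbb E_{t-1}\psi_t^2\Big)^{1/2}+CD. \tag{A.3}$$

*Consider any finite partition $\{E_l\}$ of the plane such that $\mathcal G$ contains all $\sum_la_l1_{E_l}$ with $|a_l|\le1$. Let $n_l$ count the transitions in $E_l$, and let $\lambda_l$ be the sum of the conditional probabilities of $E_l$. On the same event,*

$$\sum_l(\sqrt{n_l}-\sqrt{\lambda_l})^2\le CD. \tag{A.4}$$

*Proof.* For a martingale with increments bounded by 2, Freedman's (1975) inequality gives

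$$\mathbb P(|M|\ge s,\ \langle M\rangle\le v)\le2\exp\{-s^2/(2v+4s)\}.$$

Apply this to the bracket endpoints with $v=2^iD$, $0\le i\le\lceil\log_2n\rceil$, and $s=C\sqrt{vD}$. A union bound proves (A.3) for the endpoints. Passing to $\psi$ costs $O(1)$ in the conditional means and second moments.

For (A.4), take $a_l=(n_l-\lambda_l)/(n_l+\lambda_l)$. Then $\chi=\sum_l(n_l-\lambda_l)^2/(n_l+\lambda_l)$ satisfies $\chi\le C\sqrt{D\chi}+CD$, and $\chi$ dominates the left side of (A.4). ∎

Every infinite class used below has the following form. For each $z$, the function is a combination of at most $n$ indicators of half-lines in $z'$. Its coefficients and endpoints are $n^2$-Lipschitz in a parameter ranging over a subset of $[-n,n]^d$, with the maximum norm. All transition densities are bounded by $n$. Cubes of side $n^{-6}$ therefore give admissible brackets, with $D\le Cd\log n$. Choosing a subset of the bins in $[-R^C,R^C]$ adds $O_\prec(1/b)$ to $D$.

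### A.2 The fitted model in both worlds

We treat the two worlds together. A series $Y_0,\dots,Y_n$, with innovations $\epsilon_t$, is generated by a model marked $\circ$ and yields a fit marked $\bullet$.

* In the real world, $\circ$ is the truth, and $\mathcal D_\circ$ is the union of the bins meeting $[-R,R]$.
* In the bootstrap world, $\circ$ is the original fit, $\mathcal D_\circ=\widehat{\mathcal D}$, and we condition on the original series. An innovation is drawn at every time, even when it is not used.

In both cases $\mathcal D_\bullet\subset\mathcal D_\circ$ with probability tending to one. Residuals have mean 0 and mean square 1 in each dense bin. Hence $F_\circ$ has mean 0 and variance $v_\circ\in\{1,1+b^2/12\}$. Put $\zeta_\circ(u)=(u,(u^2-v_\circ)/2)^\top$.

Call a fitted model *regular* if it has the following properties.

* **R1** The set $\mathcal D_\bullet$ and the supports of $F_\bullet$ and $\pi_\bullet$ lie in $[-R^C,R^C]$. Also, $\pi(\mathcal D_\bullet^c)\preceq b^2$ and $H(\pi_\bullet,\pi)\preceq b$.
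* **R2** $\sup_{\mathcal D_\bullet}|\vartheta_\bullet-\vartheta|\preceq(nb^3)^{-1/2}$ and $\int_{\mathcal D_\bullet}|\vartheta_\bullet-\vartheta|^2\,d\pi\preceq b^2$.
* **R3** $H(F_\bullet,F)\preceq b$, $\|F_\bullet-F\|_\infty\preceq n^{-1/2}$, and the density of $F_\bullet$ is $\preceq1$. Also, $F_\bullet(u+v)-F_\bullet(u)-f(u)v\preceq v^2+r$.
* **R4** $\sup_zH(P_\bullet^L(z,\cdot),\pi)\preceq b$.

For a bin $I$ with midpoint $z_I$, write $t\in I$ when $Y_{t-1}\in I$, and let $N_I$ count these times. Put

$$\pi_I=\pi(I),\qquad\sigma_I=\sigma_\circ(z_I),\qquad S_I=\sum_{t\in I}\zeta_\circ(\epsilon_t),\qquad\Delta_I=\vartheta_\bullet(z_I)-\vartheta_\circ(z_I).$$

For a function $\Psi$ on the line, let $\|\Psi\|_V=\sup|\Psi|+\int V|\Psi|$.

**Lemma A.4.** *In both worlds the fit is regular, and*

$$\sum_I(\sqrt{N_I/n}-\sqrt{\pi_I})^2\preceq b^2. \tag{A.5}$$

*For $I\subset\mathcal D_\bullet$,*

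$$N_I\Delta_I=\sigma_IS_I+O_\prec(nb^3),\qquad|\Delta_I|\preceq b+N_I^{-1/2}. \tag{A.6}$$

*Furthermore,*

$$\|F_\bullet-F_\circ-n^{-1/2}\mathbb F_n^\circ\|_V\preceq r, \tag{A.7}$$

*where*

$$\mathbb F_n^\circ(u)=n^{-1/2}\sum_{t=1}^n\big[1\{\epsilon_t\le u\}-F_\circ(u)+f(u)(1,u)\zeta_\circ(\epsilon_t)\big].$$

The form of (A.7) is known for kernel residuals; see Akritas and Van Keilegom (2001), Müller et al. (2009), Selk and Neumeyer (2013) and, for the smooth bootstrap, Neumeyer (2009). We prove the version needed here.

*Proof.* We run the argument first in the real world. There, all states and innovations are bounded by $R$ with probability tending to one. The truth satisfies R2 and R3, satisfies R4 for $|z|\le R$, and has $\pi(\mathcal D_\circ^c)\preceq b^2$. The real-world conclusion then supplies the same inputs in the bootstrap world, with bounds $R^C$.

*Step 1: bin counts.* Split the times into residue classes modulo $L$. Each subseries is a Markov chain with kernel $P_\circ^L$. Apply (A.4) to the bin of the arrival state, merging the bins outside $[-R^C,R^C]$, which are not visited. Here $D\preceq1/b$. By R4, each conditional law is within $O_\prec(b)$ of $\pi$. Convexity bounds the left side of (A.5) by $O_\prec((nb)^{-1}+b^2)$, which proves (A.5).

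It follows that $N_I\preceq nb$. Since $\sqrt\pi$ is Lipschitz, also $H(\pi_\bullet,\pi)\preceq b$. There are $O_\prec(1/b)$ visited bins, so those with fewer than $nb^3$ visits have empirical mass $O_\prec(b^2)$. By (A.5), a union of bins has empirical mass $O_\prec(b^2)$ if and only if it has $\pi$-mass $O_\prec(b^2)$. Thus both masses of $\mathcal D_\bullet^c$ are $O_\prec(b^2)$.

*Step 2: bin estimates.* For $t\in I$, put $(d_t,s_t)^\top=\vartheta_\circ(Y_{t-1})-\vartheta_\circ(z_I)$. This is zero in the bootstrap world and $O(b)$ in the real world. In the real world, the midpoint rule gives

$$\int_I\{\vartheta(y)-\vartheta(z_I)\}p(z,y)\,dy=O(b^3)$$

uniformly in $z$. Hence (A.3), applied to a finite class, yields

$$\sum_{t\in I}(d_t,s_t)\preceq nb^3+b\sqrt{nb}\preceq nb^3. \tag{A.8}$$

Similarly, $\sum_{t\in I}a(Y_{t-1})\zeta_\circ(\epsilon_t)\preceq\sqrt{N_I}\sup_I|a|$ for each of the finitely many coefficient functions $a$ needed next. In the real world we first truncate $\epsilon_t$ at $R$, which changes the means negligibly. In particular, $S_I\preceq\sqrt{N_I}$.

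Now sum $Y_t-m_\circ(z_I)=d_t+(\sigma_I+s_t)\epsilon_t$, and its square, over $t\in I$. This gives

$$N_I\{m_\bullet(z_I)-m_\circ(z_I)\}=\sigma_IS_{I,1}+\sum_{t\in I}d_t+O_\prec(b\sqrt{N_I}),$$

$$N_I\{\sigma_\bullet^2(z_I)-\sigma_I^2\}=2\sigma_I^2S_{I,2}+2\sigma_I\sum_{t\in I}s_t+O_\prec(N_Ib^2+1).$$

These identities imply $|\Delta_I|\preceq b+N_I^{-1/2}$. Linearizing the square root costs $O_\prec(N_I|\Delta_I|^2)=O_\prec(nb^3)$, so (A.8) gives (A.6). Summing over $I\subset\mathcal D_\bullet$, and using (A.5) to pass to the weights $\pi_I$, we get

$$\sum_I(N_I/n+\pi_I)|\Delta_I|^2\preceq b^2,\qquad\sum_IN_I|\Delta_I|\preceq\sqrt{n/b}+nb^2\preceq\sqrt{n/b}. \tag{A.9}$$

This proves R2. Since now $\sigma_\bullet\ge c_3/2$ on $\mathcal D_\bullet$, the residuals are $\preceq1$, which completes R1.

*Step 3: the residual distribution function.* Let $E$ be the empirical distribution function of the residuals, and let $\sum'$ run over times with $Y_{t-1}\in\mathcal D_\bullet$. Take $|u|\le R^C$. We compare the indicator that the residual is at most $u$ with $1\{\epsilon_t\le u\}$, through the intermediate indicator $1\{Y_t\le m_\circ(z_I)+\sigma_Iu\}$.

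For the first difference, treat the fitted values and the dense set as free parameters, so that $D\preceq1/b$. By (A.9), the sum of conditional second moments at the fitted parameters is $\preceq\sqrt{n/b}$. By (A.3), the centered sum is $\preceq n^{1/4}b^{-3/4}=nr$.

The second difference occurs only in the real world. It has the single parameter $u$, and its centered sum over all times is $\preceq\sqrt{nb}$. Omitting the non-dense times costs $O_\prec(nb^2)$. Consequently,

$$E(u)=\frac1n\sum_{t=1}^n1\{\epsilon_t\le u\}+\frac1n{\sum}'\{F_\circ(u+\delta_t)-F_\circ(u)\}+O_\prec(r),$$

where $\delta_t=(1,u)(\vartheta_\bullet-\vartheta_\circ)(Y_{t-1})/\sigma_\circ(Y_{t-1})$.

By (A.9), $\sum'\delta_t^2\preceq nb^2$. By (A.6) and (A.8), $\sum_{t\in I}\delta_t=(1,u)S_I+O_\prec(nb^3)$. Property R3 for $F_\circ$ now gives

$$E=F_\circ+n^{-1/2}\mathbb F_n^\circ+O_\prec(r).$$

For $|u|>R^C$ with $C$ large, the remainder is just $-f(u)(1,u)n^{-1}\sum_t\zeta_\circ(\epsilon_t)$, which is negligible in $\|\cdot\|_V$.

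Apply (A.3) to the i.i.d. innovations and indicators of intervals. This gives $\mathbb F_n^\circ\preceq1$ and

$$n^{-1/2}\{\mathbb F_n^\circ(u+v)-\mathbb F_n^\circ(u)\}\preceq\sqrt{|v|/n}+n^{-1}+|v|n^{-1/2}\preceq v^2+n^{-2/3}.$$

Thus $E(u+v)-E(u)-f(u)v\preceq v^2+r$. Since $U$ is centered, smoothing by $bU$ changes $E$ by $O_\prec(r)$. The density of $F_\bullet$ is $\{E(u+b/2)-E(u-b/2)\}/b\preceq1$. This proves (A.7) and all of R3 except its Hellinger bound.

*Step 4: the Hellinger bound.* Hold the fit fixed. Let $\bar F$ be the average, over dense times $t$, of the laws of

$$\frac{m_\circ(Y_{t-1})+\sigma_\circ(Y_{t-1})\epsilon-m_\bullet(Y_{t-1})}{\sigma_\bullet(Y_{t-1})},\qquad\epsilon\sim F_\circ.$$

Convexity, (A.2), (A.9) and R3 for $F_\circ$ give $H(\bar F,F)\preceq b$.

Round both $E$ and $\bar F$ to the nearest point of the grid $o+b\mathbb Z$. Apply (A.4), with the fit and $o\in[0,b)$ as parameters. Cells outside $[-R^C,R^C]$ carry no $E$-mass, so they can be merged without changing the distance. Thus $D\preceq1/b$, and the rounded laws have squared Hellinger distance $\preceq(nb)^{-1}$, uniformly in $o$.

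Rounding to a uniformly shifted grid has the same law as adding $bU$. By convexity, $H(F_\bullet,\bar F*\mathcal L(bU))\preceq b$. Convolution does not increase $H$, and $H(F*\mathcal L(bU),F)\preceq b$ by (A.2). This completes R3.

*Step 5: R1–R3 imply R4.* Let $\check P(z,\cdot)$ equal $P(z,\cdot)$ on $\mathcal D_\bullet$ and $\pi$ elsewhere. Put $d(z)=H(P_\bullet(z,\cdot),\check P(z,\cdot))$. Then $\|d\|_\pi\preceq b$ and $\|d\|_\infty\preceq(nb^3)^{-1/2}$.

Every probability measure $\mu$ satisfies $\mu\check P\le\mu P+\pi$. Hence $\lambda=\check P^\ell(z,\cdot)$ satisfies $\lambda\le\check P(z,\cdot)P^{\ell-1}+\ell\pi$. Since $\sup_z\check PV(z)\preceq1$, Lemma A.1(a) gives $\lambda V\preceq1$ and $\lambda P^i(\mathcal D_\bullet^c)\preceq b^2$ for all $i\ge0$.

Chains with kernels $P$ and $\check P$, both started from $\lambda$, can be coupled until they first leave $\mathcal D_\bullet$. Thus $\|\lambda\check P^\ell-\lambda P^\ell\|_1\preceq b^2$, while $\|\lambda P^\ell-\pi\|_1$ is negligible. It follows that $\sup_zH(\check P^{2\ell}(z,\cdot),\pi)\preceq b$.

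Let $H_j=\sup_zH(P_\bullet^j(z,\cdot),\pi)$, which is non-increasing by convexity. Replace the last $2\ell$ factors $P_\bullet$ by $\check P$, one at a time. By convexity and (A.1), each replacement costs at most $\|d\|_\pi+\|d\|_\infty H_j$. For large $n$,

$$H_{j+2\ell}\le R^Cb+2\ell\|d\|_\infty H_j\le R^Cb+H_j/2.$$

Iterating $\ell$ times proves R4. ∎

### A.3 Linearization at all horizons

Let $\mathcal F$ consist of the identity function and the indicators $1_{(-\infty,y]}$. For $\phi\in\mathcal F$, define

$$\phi_i=P^i\phi-\pi\phi,\qquad A_i(z)=\int\phi_i(y)\dot g_{\vartheta(z)}(y)\,dy,\qquad B_i(\theta;\Psi)=-\int\Psi\Big(\frac{y-a}s\Big)d\phi_i(y).$$

When $\Psi=F_\bullet-F$, integration by parts gives $B_i(\theta;\Psi)=\int\phi_i(a+su)\,d\Psi(u)$. The chain rule gives $\phi_{i+1}'=A_i^\top\vartheta'$. By Lemma A.1, uniformly in $\phi$,

$$|\phi_i|+|A_i|+|\phi_{i+1}'|\le C\rho^iV,\qquad|B_i(\vartheta(z);\Psi)|\le C\rho^iV(z)^2\|\Psi\|_V. \tag{A.10}$$

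**Lemma A.5.** *Consider a regular fit independent of $x$. Let $\widetilde\vartheta_\bullet=(K_h*\vartheta_\bullet)(x)$, and let $\mu_k$ be its $k$-step forecast law from Algorithm 1. Uniformly in $k\ge1$ and $\phi\in\mathcal F$,*

$$\begin{aligned}\mu_k\phi-\nu_k\phi={}&A_{k-1}(x)^\top\{\widetilde\vartheta_\bullet-\vartheta(x)\}+\sum_{j=1}^{k-1}\int_{\mathcal D_\bullet}A_{k-1-j}^\top(\vartheta_\bullet-\vartheta)\,d\nu_j\\&+\sum_{j=0}^{k-1}\int B_{k-1-j}(\vartheta(z);F_\bullet-F)\,\nu_j(dz)+O_\prec(r).\end{aligned} \tag{A.11}$$

*Proof.* Let $\delta=b+|\vartheta_\bullet-\vartheta|$ on $\mathcal D_\bullet$, and $\delta=1$ elsewhere. Regularity, (A.2) and Lemma A.2 give

$$H(P_\bullet(z,\cdot),P(z,\cdot))\preceq\delta(z),\qquad\sup_{j\ge1}\|V\delta\|_{\nu_j}\preceq b,\qquad|\widetilde\vartheta_\bullet-\vartheta(x)|\preceq b+h^2\preceq b. \tag{A.12}$$

Thus $H(\mu_1,\nu_1)\preceq b$, and each further transition increases the distance by $O_\prec(b)$. This controls $j\le L$. For $j>L$, both laws are within $O_\prec(b)$ of $\pi$, by R4 and Lemma A.1(a). Hence $\sup_jH(\mu_j,\nu_j)\preceq b$.

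Put $\psi_i=(P_\bullet-P)\phi_i$. The standard telescoping identity for Markov kernels reads

$$\mu_k\phi-\nu_k\phi=(\mu_1-\nu_1)\phi_{k-1}+\sum_{j=1}^{k-1}\mu_j\psi_{k-1-j}.$$

By (A.1), $\psi_i\preceq\rho^iV\delta$. All the $\mu_j$ are supported in $[-R^C,R^C]$, so (A.1) and (A.12) give $(\mu_j-\nu_j)\psi_i\preceq\rho^ib^2$. We may therefore replace each $\mu_j$ in the sum by $\nu_j$. By (A.10) and (A.12), the integrals of $\psi_i$ and of $B_i(\vartheta(\cdot);F_\bullet-F)$ over $\mathcal D_\bullet^c$ are also $\preceq\rho^ib^2$.

For $z\in\mathcal D_\bullet$, with $\Psi=F_\bullet-F$,

$$\psi_i(z)=\int\phi_i\,(g_{\vartheta_\bullet(z)}-g_{\vartheta(z)})+B_i(\vartheta_\bullet(z);\Psi).$$

By (A.2), the first term is $A_i(z)^\top(\vartheta_\bullet-\vartheta)(z)+O_\prec(\rho^i\delta(z)^2)$. By R3, $\Psi(u+v)-\Psi(u)\preceq v^2+r$. The variation of $\phi_i$ on $[-R^C,R^C]$ is $\preceq\rho^i$, and beyond that range only negligible tails of $F$ remain. Replacing $\vartheta_\bullet(z)$ by $\vartheta(z)$ in $B_i$ therefore costs $O_\prec(\rho^i\{\delta(z)^2+r\})$.

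The same computation, with $\widetilde\vartheta_\bullet$ in place of $\vartheta_\bullet(z)$, handles $(\mu_1-\nu_1)\phi_{k-1}$. Integrate using (A.12) and sum the geometric series. ∎

### A.4 The common Gaussian limit

Let $\mu_k^\bullet$ and $\mu_k^\circ$ be the forecast laws of the fitted and generating models. In the real world, $\mu_k^\circ=\nu_k$ and $\widetilde\vartheta_\circ=\vartheta(x)$. Put $Z_n=\sqrt{nh}(\widetilde\vartheta_\bullet-\widetilde\vartheta_\circ)$, and define $G_n$ by

$$\mu_k^\bullet\phi-\mu_k^\circ\phi=(nh)^{-1/2}A_{k-1}(x)^\top Z_n+n^{-1/2}G_n(k,\phi). \tag{A.13}$$

Let $\iota_e(u)=1\{e\le u\}-F(u)+f(u)(1,u)\zeta(e)$, and set

$$W_k=\sum_{j=1}^{k-1}w_jA_{k-1-j},\qquad\omega_k(e)=\sum_{j=0}^{k-1}\int B_{k-1-j}(\vartheta(z);\iota_e)\,\nu_j(dz),$$

$$\xi_{k,\phi}(z,e)=\sigma(z)W_k(z)^\top\zeta(e)+\omega_k(e).$$

**Lemma A.6.** *In both worlds, $(Z_n,G_n)$ converges weakly in $\mathbb R^2\times\ell^\infty(\mathbb N\times\mathcal F)$ to the same tight centered Gaussian limit $(Z,G)$. The convergence holds in probability, conditionally on $x$ and, in the bootstrap world, on the data. The components are independent, with $Z\sim N(0,\Sigma)$ and $\operatorname{Var}G(k,\phi)=\int\xi_{k,\phi}^2\,d(\pi\times F)$. Almost surely, the functions $y\mapsto G(k,1_{(-\infty,y]})$, $k\ge1$, are uniformly equicontinuous.*

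*Proof. Step 1: reduction to martingales.* Let $\kappa_t=1$ if $Y_{t-1}$ lies in a bin $I\subset\mathcal D_\circ$ and is among the first $\lfloor2n\pi_I\rfloor$ visits to that bin. Otherwise let $\kappa_t=0$. This indicator is predictable. Define the step function

$$D_n(z)=\frac{\sigma_I}{n\pi_I}\sum_{t\in I}\kappa_t\zeta_\circ(\epsilon_t),\qquad z\in I\subset\mathcal D_\circ,$$

with $D_n=0$ elsewhere. Let $\Delta$ equal $\Delta_I$ on bins in $\mathcal D_\bullet$, and zero elsewhere.

On a bin in $\mathcal D_\bullet$ with $N_I\le2n\pi_I$, (A.6) gives

$$\pi_I\{\Delta_I-D_n(z_I)\}=(\pi_I-N_I/n)\Delta_I+O_\prec(b^3).$$

By Cauchy–Schwarz, (A.5) and (A.9), the absolute values sum to $O_\prec(b^2)$. The other bins have $\pi$-mass $O_\prec(b^2)$ by (A.5) and R1, and both functions are $\preceq1$ there. Thus

$$\pi|\Delta-D_n|\preceq b^2. \tag{A.14}$$

In the real world, use (A.11). In the bootstrap world, subtract (A.11) for the original fit from (A.11) for the refit; the bins in $\mathcal D_\circ\setminus\mathcal D_\bullet$ contribute $O_\prec(b^2)$.

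In the real world we must also replace $\vartheta(z)$ by $\vartheta(z_I)$. By (A.2), $A_ip_j$ oscillates by $O_\prec(\rho^ib)$ on each bin in $\mathcal D_\circ$. Since $\int_I\{\vartheta-\vartheta(z_I)\}=O(b^3)$, this replacement costs $O_\prec(\rho^ib^2)$ in each integral of (A.11). In $\widetilde\vartheta$, the same midpoint argument and Taylor's formula give the bias

$$O(b^2/h)+\tfrac12h^2\vartheta''(x)\int u^2K(u)\,du+o(h^2),$$

which is $o((nh)^{-1/2})$ by C2.

Next we use the quantile coupling of Bickel and Freedman (1981). The variables $\eta_t=F^{-1}(F_\circ(\epsilon_t))$ are i.i.d. with law $F$ in both worlds. By R1 and R3, $F_\circ$ converges to $F$ together with its fourth moment. Hence $\mathbb E|\zeta_\circ(\epsilon_t)-\zeta(\eta_t)|^2\to0$.

Put $\mathbb F_n=n^{-1/2}\sum_t\iota_{\eta_t}$. The empirical parts of $\mathbb F_n^\circ$ and $\mathbb F_n$ are one uniform empirical process, evaluated at $F_\circ$ and at $F$. Their difference tends to zero uniformly, by Donsker's theorem. Its weighted integral has mean at most $\int V|F_\circ-F|^{1/2}\to0$. Thus $\|\mathbb F_n^\circ-\mathbb F_n\|_V=o_p(1)$.

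Combining these facts with (A.7), (A.14) and Lemma A.2, we obtain $Z_n=\sqrt{nh}(K_h*D_n)(x)+o_p(1)$ and, uniformly in $(k,\phi)$,

$$G_n(k,\phi)=\sqrt n\sum_{j=1}^{k-1}\int w_jA_{k-1-j}^\top D_n\,d\pi+\sum_{j=0}^{k-1}\int B_{k-1-j}(\vartheta(z);\mathbb F_n)\,\nu_j(dz)+o_p(1). \tag{A.15}$$

A remainder that is $o_p(1)$ jointly is also $o_p(1)$ conditionally, in probability. It remains to treat the leading terms for each fixed $x$. In the bootstrap world we do so along any sequence of samples satisfying the bounds R1–R4.

*Step 2: finite-dimensional limits.* For an $\mathbb R^2$-valued function $\psi$, put

$$M_n(\psi)=\sqrt n\int\psi^\top D_n\,d\pi=n^{-1/2}\sum_t\kappa_t\bar\psi(Y_{t-1})^\top\zeta_\circ(\epsilon_t),$$

where $\bar\psi=\sigma_I\pi_I^{-1}\int_I\psi\,d\pi$ on $I\subset\mathcal D_\circ$, and $\bar\psi=0$ elsewhere. We have $\sigma_I/\sigma\to1$ uniformly on $\mathcal D_\circ$. The cap on visits and Jensen's inequality therefore give

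$$\mathbb EM_n(\psi)^2\le C\|\sigma\psi\|_\pi^2. \tag{A.16}$$

For the same reason, replacing $\zeta_\circ(\epsilon_t)$ by $\zeta(\eta_t)$ costs $o_p(\|\sigma\psi\|_\pi)$.

Consider three types of sums:

* $M_n(\psi)$, with $\psi$ continuous and compactly supported;
* $M_n(\psi_n)$, with $\psi_n=c\sqrt hK_h(x-\cdot)/\pi$ and $c\in\mathbb R^2$, which is the leading term of $c^\top Z_n$;
* $n^{-1/2}\sum_t\omega(\eta_t)$, with $\omega\in L^2(F)$ centered.

By (A.5), $\sum_I|n^{-1}\sum_{t\in I}\kappa_t-\pi_I|\preceq b$. All coefficients are $O(h^{-1/2})$. So the predictable covariances can be computed with the weights $\pi_I$, with error $O_\prec(b/h)=o_p(1)$. Also, $\|\bar\psi-\sigma\psi\|_\pi$ and $\|\bar\psi_n-\sigma\psi_n\|_\pi$ tend to zero.

The variance of the second type thus tends to $c^\top\Sigma c$. Its covariances with the other types vanish, because $\pi|\psi_n|=O(\sqrt h)$. The remaining covariances tend to the inner products of $\sigma\psi^\top\zeta$ and $\omega$ in $L^2(\pi\times F)$. The conditional Lindeberg condition holds since $nh\to\infty$. Together with convergence of the predictable covariances, it gives joint asymptotic normality (Hall and Heyde, 1980, Corollary 3.1).

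*Step 3: tightness.* Let $\mathcal H=\ell^2(\mathbb N_0;L^2(V^4dy))$, and consider the $\mathcal H^2$-valued function

$$\Gamma(z)=\big(\dot g_{\vartheta(z)},\ \{w_1(z)-1\}\dot g_{\vartheta(z)},\ \{w_2(z)-1\}\dot g_{\vartheta(z)},\ \dots\big).$$

By Hölder's inequality and Lemma A.1(c),

$$\int\sigma^2\|\Gamma\|^2\,d\pi\le C\int V^6\Big\{1+\sum_j(w_j-1)^2\Big\}d\pi<\infty.$$

Inequality (A.16) extends to Hilbert-valued functions by summing over coordinates. In the norm just displayed, approximate $\Gamma$ by finite sums of compactly supported continuous functions times fixed vectors. Step 2 then shows that $\Lambda_n=\sqrt n\int\Gamma^\top D_n\,d\pi$ converges weakly in $\mathcal H$ to a Gaussian element $\Lambda$.

The process $\mathbb F_n$ converges in the supremum norm, by Donsker's theorem, to a Gaussian process $\mathbb F$ with uniformly continuous paths. The convergence also holds in $\|\cdot\|_V$, because

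$$\mathbb E\int_{|u|>M}V|\mathbb F_n|\le C\int_{|u|>M}V\{\sqrt{F(1-F)}+Vf\}\to0\qquad(M\to\infty).$$

By Step 2, these limits hold jointly with that of $Z_n$.

The first sum in (A.15) equals $\sum_{j=1}^{k-1}\int\phi_{k-1-j}(\Lambda_{n,0}+\Lambda_{n,j})\,dy$. By (A.10) and $\sup_j\nu_jV^2<\infty$, the leading part of (A.15) is a bounded linear image of $(\Lambda_n,\mathbb F_n)$ in $\ell^\infty(\mathbb N\times\mathcal F)$. The continuous mapping theorem gives the convergence. This leading part also equals $M_n(W_k)+n^{-1/2}\sum_t\omega_k(\eta_t)$, which identifies the variance.

*Step 4: equicontinuity.* Mark the dependence on the threshold by a superscript, and let $|y-y'|\le\varepsilon$. The functions $p$ and $\dot g_{\vartheta(z)}$, and the integrals $\int|\dot g_{\vartheta(z)}|$, are uniformly bounded. Hence $|A_i^y-A_i^{y'}|\le C\varepsilon$ for all $i\ge0$. For $i\ge1$, the function $\phi_i^y-\phi_i^{y'}$ and its derivative are then bounded by $C\min(\varepsilon,\rho^i)V$.

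The terms with $i\ge1$ therefore change $G$ by at most

$$C_x(\|\Lambda\|+\|\mathbb F\|_V)\sum_i\min(\varepsilon,\rho^i).$$

The terms with $i=0$ change it by at most $C\sqrt\varepsilon\|\Lambda\|$ plus the modulus of continuity of $\mathbb F$ at $\varepsilon/c_3$. These bounds do not depend on $k$ and vanish as $\varepsilon\to0$. ∎

**Lemma A.7.** *Fix $x$ and $M<\infty$. The quantity $|A_{k-1}(x)|^2+\operatorname{Var}G(k,\phi)$ is bounded away from zero over all $k\ge1$, with $\phi$ the identity or an indicator $1_{(-\infty,y]}$, $|y|\le M$.*

*Proof.* The idea is that translating the whole model must translate its forecasts. Let $a_i$ be the first coordinate of $A_i$. Differentiating under the integral gives $a_{i+1}=P\phi_{i+1}'=P(A_i^\top\vartheta')$. Therefore

$$\int W_k^\top\{(1,0)^\top-\vartheta'\}\,d\pi=\sum_{j=1}^{k-1}(\nu_ja_{k-1-j}-\nu_{j-1}a_{k-j})=\nu_{k-1}a_0-a_{k-1}(x).$$

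Here $\nu_{k-1}a_0$ equals 1 for the identity and $-p_k(y)$ for an indicator. By Lemma A.1(b),

$$|A_{k-1}(x)|+\|W_k\|_\pi\ge c_x>0.$$

It remains to show that $\operatorname{Var}G(k,\phi)\to0$, along any sequence of pairs $(k,\phi)$, forces $\|W_k\|_\pi\to0$. Put $\bar W_k=\pi(\sigma W_k)$, which is bounded. Orthogonality in $L^2(\pi\times F)$ gives

$$\operatorname{Var}G(k,\phi)=\|(\sigma W_k-\bar W_k)^\top\zeta\|_{\pi\times F}^2+\|\bar W_k^\top\zeta+\omega_k\|_F^2.$$

The covariance of $\zeta(\epsilon_1)$ is positive definite because $F$ has a density. Hence $\|\sigma W_k-\bar W_k\|_\pi\to0$.

Next, $|\bar W_k^\top\zeta+\omega_k|\le C_xV^2$ by (A.10). Since $f>0$, this function tends to zero in measure on compact sets. By dominated convergence, its integral against $\dot g_{(0,1)}$ tends to zero. Direct differentiation shows that $\int\zeta\dot g_{(0,1)}^\top$ is the identity matrix, and that $\int\iota_e(u)\dot g_{(0,1)}(e)\,de=0$ for every $u$. The integral in question is therefore $\bar W_k$. Thus $\bar W_k\to0$, and so $\|W_k\|_\pi\to0$. ∎

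### A.5 Proofs of the theorems

We argue conditionally on $x$. Constants depending on $x$ are harmless, since $x$ has a fixed law.

**Proof of Theorem 3.1.** By Lemma A.6, $|Z_n|+\sup|G_n|=O_p(1)$. Equations (A.13) and (A.10) give (4) for the distribution function and the mean. The quantiles $q_k$ stay in a compact set, and the $p_k$ are uniformly bounded below on a neighborhood of that set. The bound for distribution functions therefore passes to quantiles. ∎

**Proof of Theorem 3.2.** Adding (A.13) for the two worlds shows that the refit also satisfies (4). In particular, $\sup_k|\widehat q_k^*-\widehat q_k|=o_p(1)$. The two probabilities in (5) are $\mathbb E^*\widehat F_k(y+\widehat q_k^*)$ and $F_k(y+\widehat q_k)$. Their difference is at most

$$\|\widehat F_k-F_k\|_\infty+\mathbb E^*\min\{1,C|\widehat q_k^*-\widehat q_k|\},$$

which is $o_p(1)$ uniformly in $k$. ∎

**Proof of Theorem 3.3.** For the mean, let $\phi^{(k)}$ be the identity and $\gamma_k=1$. For a quantile, let $\phi^{(k)}=1_{(-\infty,q_k]}$ and $\gamma_k=-1/p_k(q_k)$. With $A_{k-1}$ computed for $\phi^{(k)}$, define

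$$c_k=\gamma_kA_{k-1}(x),\qquad v_k=\gamma_k^2\int\xi_{k,\phi^{(k)}}^2\,d(\pi\times F). \tag{A.17}$$

The $|\gamma_k|$ are bounded above and away from zero. The upper bounds on $c_k$ and $v_k$ follow from (A.10) and Lemma A.1(c). Since $\Sigma$ is positive definite, Lemma A.7 gives, for $h\le1$,

$$\tau_{T,k}\ge c_x\{|c_k|(nh)^{-1/2}+n^{-1/2}\}. \tag{A.18}$$

We claim that in both worlds, uniformly in $k$,

$$q_k^\bullet-q_k^\circ=(nh)^{-1/2}c_k^\top Z_n+n^{-1/2}\gamma_kG_n(k,\phi^{(k)})+o_p(n^{-1/2}). \tag{A.19}$$

For the mean this is (A.13). For a quantile in the real world, Theorem 3.1 gives $\sup_k|\widehat q_k-q_k|=O_p((nh)^{-1/2})$. Recall that $A^y_{k-1}(x)$ is uniformly Lipschitz in $y$, and that $G_n$ is asymptotically equicontinuous by Lemma A.6. Thus $\widehat F_k-F_k$ changes by

$$O_p((nh)^{-1})+o_p(n^{-1/2})=o_p(n^{-1/2})$$

between $q_k$ and $\widehat q_k$. Since $\widehat F_k$ is continuous and the $p_k$ are uniformly Lipschitz,

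$$0=\widehat F_k(\widehat q_k)-F_k(q_k)=p_k(q_k)(\widehat q_k-q_k)+(\widehat F_k-F_k)(q_k)+o_p(n^{-1/2}).$$

This is (A.19). For the bootstrap, apply the same argument to $\widehat q_k^*-q_k$, using the sum of the two expansions (A.13), and subtract.

Consider the linear functionals

$$\mathsf L_{n,k}(Z,G)=\tau_{T,k}^{-1}\{(nh)^{-1/2}c_k^\top Z+n^{-1/2}\gamma_kG(k,\phi^{(k)})\}.$$

By (A.18), their norms are bounded uniformly in $n$ and $k$. Each maps the Gaussian limit to an exactly standard normal variable. Weak convergence to a tight limit implies convergence in the bounded Lipschitz metric (van der Vaart and Wellner, 1996, Section 1.12). Hence the law of $\mathsf L_{n,k}(Z_n,G_n)$ approaches $N(0,1)$ in that metric, uniformly in $k$.

By (A.18), the remainder in (A.19) is $o_p(\tau_{T,k})$ uniformly. Since $\Phi$ is Lipschitz, we obtain (7) and its bootstrap counterpart, with the same $\tau_{T,k}$. The triangle inequality gives (8). ∎

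**Proof of Theorem 3.4.** Let $\varkappa$ be the interquartile range of $N(0,1)$. The bootstrap counterpart of (7) gives

$$\sup_k|s_k^\pm/(\varkappa\tau_{T,k}^\pm)-1|=o_p(1).$$

The event in (9) is $\{S\le c^*\}$, where

$$S=\sup_{k\in\mathcal K_T}\max\{(q_k^+-\widehat q_k^+)/s_k^+,\ (\widehat q_k^--q_k^-)/s_k^-\}.$$

By (A.19), both $\varkappa S$ and $\varkappa S^*$ equal, up to $o_p(1)$,

$$\sup_{k\in\mathcal K_T}\max\{-\mathsf L_{n,k}^+(Z_n,G_n),\ \mathsf L_{n,k}^-(Z_n,G_n)\},$$

each evaluated in its own world. This functional is Lipschitz uniformly in $n$. Let $S_n^0$ be its value at $(Z,G)$. It is the supremum of countably many jointly Gaussian variables with mean 0 and variance 1, and $\mathbb E|S_n^0|\le C_x$. For such a supremum, Theorem 2.1 of Chernozhukov et al. (2014) gives

$$\sup_y\mathbb P(|S_n^0-y|\le\varepsilon)\le4\varepsilon(\mathbb ES_n^0+1).$$

The distribution functions of $S_n^0$ are thus uniformly Lipschitz. By Lemma A.6, the conditional distribution functions of $\varkappa S$ and $\varkappa S^*$ are both uniformly within $o_p(1)$ of that of $S_n^0$.

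For every small $\varepsilon>0$, it follows that $\varkappa c^*$ lies between the $(1-\beta-\varepsilon)$- and $(1-\beta+\varepsilon)$-quantiles of $S_n^0$ with probability tending to one. Hence $\mathbb P(S\le c^*\mid x)\to1-\beta$ in probability, and $c^*=O_p(1)$. Finally, $\tau_{T,k}^\pm\le C_xa_{T,k}$, which gives the second assertion in (9). ∎
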